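# A Short Proof of Sure Screening by Martingale Difference Correlation for Light-Tailed, Nondegenerate Data

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the sure screening theorem of Shao and Zhang for the martingale difference correlation. The three quantities that make up this correlation are norms of blocks of one covariance function, so a single exponential inequality for sample means controls all of them. No truncation or U-statistic theory is needed. We use the original tail and signal conditions and require the variances to stay away from zero. This last requirement holds for standardized variables. It is missing from the printed theorem, which we show to be false without it. For a threshold of order $n^{-\kappa}$, $0\le\kappa<1/2$, the proof also enlarges the admissible dimension from $\log p=o(n^{(1-2\kappa)/5})$ to $\log p=o(n^{1-2\kappa})$.

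KEY WORDS: Covariance function; Distance variance; Exponential inequality; Variable screening.

## 1. INTRODUCTION

Marginal screening, introduced by Fan and Lv (2008), ranks a large number $p$ of predictors by their association with a response and discards those of low rank. Its basic guarantee is the sure screening property: with probability tending to one, no active predictor is lost. Shao and Zhang (2014; SZ, hereafter) introduced the martingale difference correlation (MDC) to screen for predictors that affect the conditional mean. Their main result, Theorem 5, is the sure screening property of that procedure. The purpose of this article is to simplify its proof.

The established route to such theorems is that of Li, Zhong, and Zhu (2012) for distance correlation. One expands the numerator into three multiple sums and relates them to U-statistics. Each kernel is truncated, the bounded part is handled by Hoeffding's averaging over permutations, and the discarded part is estimated separately. The denominator needs the same treatment. The outcome is a two-term bound with a free truncation exponent $\gamma$. The bound of SZ has this form; its proof is in their online supplement, which we have not examined. Truncation is still used by Fang et al. (2026), who obtain a better exponent than SZ by replacing the distance with a bounded kernel.

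We avoid the expansion altogether. To each observation $(U,V)$ we attach a function $\xi$ with $\|\xi\|^2=V^2+2|U|$. The martingale difference divergence, the variance, and the distance variance are norms of three blocks of the covariance of $\xi$. It is therefore enough to control the sample means of $\xi$ and $\xi\otimes\xi$. Both have exponential moments under the conditions of SZ. The kernel $VV'|U-U'|$ that appears in the expansion, where primes denote an independent copy, need not have any.

The ingredients are known. Hilbert space representations of distance covariance are due to Lyons (2013) and Sejdinovic et al. (2013); for conditional mean dependence, see Lai, Zhang, and Wang (2021) and Lee and Zhang (2026). Balasubramanian, Sriperumbudur, and Lebanon (2013) used kernel embeddings for screening. Closest to our argument is that of Liu, Lee, and Zhao (2016), who derive sure screening for kernel canonical correlation from the concentration of covariance operators. They assume bounded kernels, which excludes the present setting. Our Lemma 1 is a Bernstein inequality of the kind found in Yurinskii (1976), and we prove it by a variant of the smooth potential method of Pinelis (1994). Maurer and Pontil (2021) apply such inequalities to unbounded rank-one operators. Our contribution is to reduce the theorem of SZ to this one lemma, which also sharpens the bound, and to identify a missing hypothesis.

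Section 2 gives the representation and a deviation bound for one predictor. Section 3 deduces the screening theorem, and Section 4 concludes. Technical Appendix I contains the entire proof of the screening theorem. Technical Appendix II proves two complements on which that proof does not depend.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the Hilbert space in use. For functions $f$ and $g$, put $(f\otimes g)(s,t)=f(s)g(t)$. In the corresponding $L^2$ spaces, $\|f\otimes g\|=\|f\|\|g\|$ and $\langle f\otimes f,g\otimes g\rangle=\langle f,g\rangle^2$.

## 2. MARTINGALE DIFFERENCE CORRELATION THROUGH ONE COVARIANCE

Let $U\in\mathbf R^q$ and $V\in\mathbf R$ satisfy $E(V^2+|U|)<\infty$. The measure
$$w(ds)=\Gamma\{(1+q)/2\}\,\pi^{-(1+q)/2}\,|s|^{-1-q}\,ds$$
on $\mathbf R^q$ is normalized so that
$$\int\{1-\cos(s\cdot u)\}\,w(ds)=|u|,\qquad u\in\mathbf R^q;\tag{1}$$
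see Lemma 1 of Székely, Rizzo, and Bakirov (2007). Screening requires only $q=1$, where (1) is the classical integral $\int(1-\cos su)s^{-2}ds=\pi|u|$.

**Definition** (SZ). The martingale difference divergence and the distance variance are the nonnegative numbers given by
$$\mathrm{MDD}(V|U)^2=\int\big|E(Ve^{is\cdot U})-EV\,Ee^{is\cdot U}\big|^2\,w(ds),$$
$$\mathrm{dvar}(U)^2=\iint\big|Ee^{i(s+t)\cdot U}-Ee^{is\cdot U}Ee^{it\cdot U}\big|^2\,w(ds)\,w(dt).$$
We abbreviate
$$x=\mathrm{MDD}(V|U),\qquad y=\mathrm{var}(V),\qquad z=\mathrm{dvar}(U).$$
For an iid sample $(U_k,V_k)_{k=1}^n$, let $A_{kl}=(V_k-\bar V)(V_l-\bar V)$. Let $(B_{kl})$ be the doubly centered version of the matrix $(|U_k-U_l|)$, obtained by subtracting row and column means and adding the grand mean. Define $\hat x,\hat y,\hat z\ge0$ by
$$\hat x^2=-\frac1{n^2}\sum_{k,l}A_{kl}B_{kl},\qquad \hat y^2=\frac1{n^2}\sum_{k,l}A_{kl}^2,\qquad \hat z^2=\frac1{n^2}\sum_{k,l}B_{kl}^2.$$
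The squared MDC and its sample version are
$$\omega=\frac{x^2}{yz},\qquad\hat\omega=\frac{\hat x^2}{\hat y\hat z},$$
each taken to be zero if its denominator vanishes.

Adjoin to $(\mathbf R^q,w)$ one point $*$ of mass one, and let $H$ be the complex $L^2$ space of the enlarged measure. Define $\xi\in H$ by
$$\xi(*)=V,\qquad \xi(s)=\phi_U(s),\quad\text{where }\phi_u(s)=e^{is\cdot u}-1.$$
Define $\xi_k$ in the same way from $(U_k,V_k)$, and let $m=E\xi$ and $\hat m=n^{-1}\sum_k\xi_k$. The population and sample covariances, taken without complex conjugation, are
$$\Sigma=E(\xi\otimes\xi)-m\otimes m,\qquad \hat\Sigma=\frac1n\sum_k\xi_k\otimes\xi_k-\hat m\otimes\hat m.$$

**Proposition 1.** *We have $\|\xi\|^2=V^2+2|U|$. The restrictions of $\Sigma$ to*
$$\{*\}\times\mathbf R^q,\qquad\{(*,*)\},\qquad\mathbf R^q\times\mathbf R^q$$
*have $L^2$ norms $x,y,z$, respectively. The same restrictions of $\hat\Sigma$ have norms $\hat x,\hat y,\hat z$.*

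Each of the three estimation errors is thus at most $\|\hat\Sigma-\Sigma\|$. To bound this norm we need only an inequality for sample means.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be iid copies of a random element $Z$ of a separable Hilbert space, with $Ee^{a\|Z\|}\le K$ for some $a>0$. There is $b_0>0$, depending only on $a$ and $K$, such that*
$$P\Big(\Big\|\frac1n\sum_kZ_k-EZ\Big\|\ge\eta\Big)\le3\exp(-b_0n\eta^2),\qquad0<\eta\le1.$$

**Theorem 1.** *Suppose that $E\exp\{a(V^2+2|U|)\}\le K$ for some $a>0$, and let $d=\mathrm{var}(V)\,\mathrm{dvar}(U)$. There is $b>0$, depending only on $a$ and $K$, such that for all $n$,*
$$P(|\hat\omega-\omega|\ge\epsilon)\le6\exp(-bnd^2\epsilon^2),\qquad0<\epsilon\le1.$$

The representation also yields the population properties collected in Theorem 1 of SZ, although the screening proof does not use them.

**Corollary 1.** *Suppose that $E(V^2+|U|)<\infty$, and put $v=V-EV$ and $v'=V'-EV$.*

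1. *Let $W$ be a measurable centered Gaussian field with covariance $|u|+|u'|-|u-u'|$, independent of $(U,V,U',V')$. Put $U_W=W(U)-E\{W(U)|W\}$, and define $U'_W$ likewise. Then*
$$x^2=-E(vv'|U-U'|)=E(vv'U_WU'_W).$$
2. *We have $0\le\omega\le1$, and $\omega=0$ exactly when $E(V|U)=EV$ almost surely.*
3. *For a standard bivariate normal pair with correlation $\rho$, $\omega=\rho^2/\{4(1-\sqrt3+\pi/3)\}^{1/2}$.*
4. *The value of $\omega$ is unchanged by translations and nonzero rescalings of $U$ and $V$, and by orthogonal transformations of $U$.*

## 3. SURE SCREENING WITH MDC

Let $Y$ be a response and $X_1,\dots,X_p$ scalar predictors, observed in $n$ iid replicates. Write $\omega_j$ and $\hat\omega_j$ for $\omega$ and $\hat\omega$ when $(U,V)=(X_j,Y)$. For $c>0$ and $0\le\kappa<1/2$, the active and selected sets are
$$\mathcal D=\{j:E(Y|X_1,\dots,X_p)\text{ depends on }X_j\},\qquad\hat{\mathcal D}=\{j:\hat\omega_j\ge cn^{-\kappa}\}.$$
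Let $s_n$ be the size of $\mathcal D$. We use the following conditions, understood uniformly in $n$ if the laws vary with $n$.

**A0.** For some $\delta>0$, $\mathrm{var}(Y)\,\mathrm{dvar}(X_j)\ge\delta$ for all $p$ and $j\le p$.

**A1.** For some $s_0>0$, $E\exp(2s_0Y^2)<\infty$ and $\sup_p\max_{j\le p}E\exp(2s_0X_j^2)<\infty$.

**A2.** $\min_{j\in\mathcal D}\omega_j\ge2cn^{-\kappa}$.

Conditions A1 and A2 are those of SZ. Condition A0 keeps the denominator of $\omega_j$ away from zero and is discussed below.

**Theorem 2** (Sure screening). *Under A0 and A1, there is $c_1>0$, independent of $n$ and $p$, such that*
$$P\Big(\max_{j\le p}|\hat\omega_j-\omega_j|\ge cn^{-\kappa}\Big)\le6p\exp(-c_1n^{1-2\kappa}).\tag{2}$$
*If A2 also holds, then*
$$P(\mathcal D\subset\hat{\mathcal D})\ge1-6s_n\exp(-c_1n^{1-2\kappa}).\tag{3}$$

Theorem 5 of SZ asserts (2) and (3) with $6\exp(-c_1n^{1-2\kappa})$ replaced by
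$$O\big[\exp\{-c_1n^{1-2(\kappa+\gamma)}\}+n\exp(-c_2n^{\gamma/2})\big],\qquad0<\gamma<1/2-\kappa.\tag{4}$$
Since $n^{1-2\kappa}\ge n^{1-2(\kappa+\gamma)}$, Theorem 2 gives both assertions for every $\gamma$. The best choice of $\gamma$ in (4) permits $\log p=o(n^{(1-2\kappa)/5})$, whereas (2) permits $\log p=o(n^{1-2\kappa})$.

The printed statement in SZ does not list A0. The next result shows that A0 is automatic for variables of unit variance, and that no proof can simply omit it.

**Proposition 2.**

(a) *Under A1, the numbers $\mathrm{dvar}(X_j)$ are bounded away from zero if and only if the numbers $\mathrm{var}(X_j)$ are.*

(b) *There is a model with uniformly bounded variables, a continuous response, and $p=n^2$ that satisfies A1 and A2, and in which both assertions with the bound (4) fail for all $\gamma,c_1,c_2$.*

## 4. DISCUSSION AND CONCLUSIONS

The proof has three steps: identify three blocks of a covariance, bound two sample means, and clear a denominator. It shows that the second term in (4) is unnecessary and that the unboundedness of the distance costs nothing in the exponent. Under A0 and A1 we reach the dimension $\log p=o(n^{1-2\kappa})$, which Li, Zhong, and Zhu (2012) noted for distance correlation with bounded data.

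Theorem 1 asks only for an exponential moment of $|U|$ and allows any $q$. Theorem 2 therefore remains valid for scalar or grouped predictors if the requirement on $X_j$ in A1 is weakened to $\sup_p\max_jE\exp(a|X_j|)<\infty$ for some $a>0$. We have not treated quantile screening, in which the response contains an estimated quantile.

## TECHNICAL APPENDIX I: THE SCREENING THEOREM

*Proof of Proposition 1.* By (1), $\|\phi_u-\phi_{u'}\|^2=2|u-u'|$ in $L^2(w)$. As $\phi_0=0$, this gives $\|\phi_u\|^2=2|u|$ and $\|\xi\|^2=V^2+2|U|$. In particular, the means of $\xi$ and $\xi\otimes\xi$ exist, and by Fubini's theorem they may be computed pointwise. Covariances ignore additive constants, so the assertion about $\Sigma$ is just the definition of $x,y,z$.

The product $\langle\phi_u,\phi_{u'}\rangle$ is real because the imaginary part of its integrand is odd. Polarization gives
$$\langle\phi_u,\phi_{u'}\rangle=|u|+|u'|-|u-u'|.\tag{A.1}$$
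Put $\psi_k=\phi_{U_k}-n^{-1}\sum_l\phi_{U_l}$. Double centering removes the first two terms of (A.1), so $\langle\psi_k,\psi_l\rangle=-B_{kl}$. The three restrictions of $\hat\Sigma$ are
$$\frac1n\sum_k(V_k-\bar V)\psi_k,\qquad\frac1n\sum_k(V_k-\bar V)^2,\qquad\frac1n\sum_k\psi_k\otimes\psi_k.$$
Their squared norms are the three sums defining $\hat x^2,\hat y^2,\hat z^2$. □

*Proof of Lemma 1.* Let $g(f)=(1+\|f\|^2)^{1/2}$ and $\Delta=g(f+h)-g(f)$. The triangle inequality and the concavity of the square root give
$$|\Delta|\le\|h\|,\qquad\Delta\le\frac{\mathrm{Re}\langle f,h\rangle}{g(f)}+\frac{\|h\|^2}2.$$
Since $e^\Delta\le1+\Delta+\Delta^2e^{|\Delta|}/2$,
$$e^{g(f+h)}\le e^{g(f)}\Big\{1+\frac{\mathrm{Re}\langle f,h\rangle}{g(f)}+\|h\|^2e^{\|h\|}\Big\}.\tag{A.2}$$

Let $D_k=Z_k-EZ$ and $S_k=D_1+\dots+D_k$, with $S_0=0$. Jensen's inequality gives $Ee^{a\|D_k\|}\le K^2$. As $r^2\le8a^{-2}e^{ar/2}$ for $r\ge0$,
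$$E\big(\|D_k\|^2e^{a\|D_k\|/2}\big)\le M:=8K^2/a^2+1/a.$$
Set $\lambda=\eta/(2M)\le a/2$, and take expectations in (A.2) with $f=\lambda S_{k-1}$ and $h=\lambda D_k$. The linear term vanishes by independence, so
$$Ee^{g(\lambda S_k)}\le(1+M\lambda^2)\,Ee^{g(\lambda S_{k-1})}.$$
Since $g(0)=1$ and $g(f)\ge\|f\|$, iteration and Markov's inequality yield
$$P(\|S_n\|\ge n\eta)\le\exp(1+nM\lambda^2-n\lambda\eta)\le3\exp\{-n\eta^2/(4M)\}.\qquad\square$$

*Proof of Theorem 1.* We may assume $d>0$. All constants below depend only on $a$ and $K$. Note that $\|m\|^2$ and $\|\Sigma\|$, and hence $x,y,z$, are at most $E\|\xi\|^2\le K/a$.

Because $\|\xi\otimes\xi\|=\|\xi\|^2$ and $\|\xi\|\le1+\|\xi\|^2$, Lemma 1 applies to both $\xi\otimes\xi$ and $\xi$, with $Ke^a$ in place of $K$. Let $0<\eta\le1$. Outside an event of probability at most $6\exp(-b_0n\eta^2)$, both sample means are within $\eta$ of their expectations. In that case
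$$\|\hat\Sigma-\Sigma\|\le\eta+\|\hat m-m\|(\|\hat m\|+\|m\|)\le2(1+\|m\|)\eta\le C\eta.$$
By Proposition 1, $\hat x,\hat y,\hat z$ are then within $C\eta$ of $x,y,z$, and so are bounded by a constant.

The Cauchy–Schwarz inequality gives $\hat x^2\le\hat y\hat z$. Thus $0\le\hat\omega\le1$ and $\hat\omega\hat y\hat z=\hat x^2$, even if $\hat y\hat z=0$. Outside the exceptional event, therefore,
$$d\,|\hat\omega-\omega|=\big|\hat\omega(yz-\hat y\hat z)+\hat x^2-x^2\big|\le|yz-\hat y\hat z|+|\hat x^2-x^2|<L\eta$$
for a constant $L$, which we choose so that $L\ge(K/a)^2\ge d$. Take $\eta=d\epsilon/L$ and $b=b_0/L^2$. □

*Proof of Theorem 2.* By $2|X_j|\le1+X_j^2$ and the Cauchy–Schwarz inequality, A1 bounds $E\exp\{s_0(Y^2+2|X_j|)\}$ uniformly. Apply Theorem 1 with $d\ge\delta$ and $\epsilon=\min(c,1)n^{-\kappa}$. For every $j$ we obtain
$$P(|\hat\omega_j-\omega_j|\ge cn^{-\kappa})\le6\exp(-c_1n^{1-2\kappa}),\qquad c_1=b\delta^2\min(c,1)^2.$$
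Summing over $j\le p$ proves (2). Under A2, an active index $j$ can be missed only if $|\hat\omega_j-\omega_j|>cn^{-\kappa}$. Summing over $j\in\mathcal D$ proves (3). □

## TECHNICAL APPENDIX II: COMPLEMENTS

*Proof of Corollary 1.*

1. By Proposition 1, $x^2=\|E(v\phi_U)\|^2=E(vv'\langle\phi_U,\phi_{U'}\rangle)$. Inserting (A.1) and using $Ev=0$ gives the first identity. For the second, condition on $W$ and use $Ev=0$ again:
$$E(vv'U_WU'_W)=E\big[\{E(vW(U)|W)\}^2\big]=E\{vv'W(U)W(U')\}=E(vv'\langle\phi_U,\phi_{U'}\rangle).$$
The products are integrable because $vW(U')$, $v'W(U)$, $vU'_W$, and $v'U_W$ are square integrable, by independence.

2. Let $G=\langle\phi_U-E\phi_U,\phi_{U'}-E\phi_U\rangle$. Proposition 1 gives $x^2=E(vv'G)$ and $z^2=EG^2$, so $x^2\le yz$. Hence $\omega\le1$, and $\omega=0$ exactly when $x=0$. The latter says that the continuous Fourier transform of the finite signed measure $F\mapsto E\{v\mathbf 1(U\in F)\}$ vanishes. By Fourier uniqueness, this is equivalent to $E(v|U)=0$.

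3. Here $E(Ve^{isU})=i\rho se^{-s^2/2}$, so $x^2=\rho^2/\sqrt\pi$. Also $y=1$, and the standard normal law has $z^2=4(1-\sqrt3+\pi/3)/\pi$ (Székely, Rizzo, and Bakirov 2007, proof of Theorem 7).

4. By (A.1), $-G$ is the doubly centered distance. It is unchanged by rigid motions of $U$ and is multiplied by $|\beta|$ when $U$ is multiplied by $\beta$. The claim follows from $x^2=E(vv'G)$, $y=Ev^2$, and $z^2=EG^2$. □

*Proof of Proposition 2.* (a) Take $U=X_j$ and put $\zeta_s=(e^{isU}-1)/s$. Then $|\zeta_s|\le|U|$ and $|\zeta_s-iU|\le|s|U^2/2$. The covariance of $\zeta_s$ and $\zeta_t$ is $\Sigma(s,t)/(st)$, and A1 bounds $EU^4$ uniformly. Hence, for a uniform constant $C$,
$$|\Sigma(s,t)/(st)+\mathrm{var}(U)|\le C(|s|+|t|).$$
If $\mathrm{var}(U)\ge\sigma^2>0$, then $|\Sigma(s,t)/(st)|\ge\sigma^2/2$ for $0<|s|,|t|\le r:=\sigma^2/(4C)$. Integrating over this square gives $\mathrm{dvar}(U)\ge r\sigma^2/\pi$. Conversely,
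$$\mathrm{dvar}(U)\le E\|\phi_U-E\phi_U\|^2=E|U-U'|\le\{2\,\mathrm{var}(U)\}^{1/2}.$$

(b) For $n\ge2$, let $Y$ be uniform on $(0,1)$, and let $I$ be an independent Bernoulli variable with mean $n^{-3}$. Put $X_1=I+n^{-2}Y$. Let the other $n^2-1$ predictors be iid uniform on $(0,1)$ and independent of $(Y,I)$. Then A1 holds. Since $Y$ is a function of $X_1$, we have $\mathcal D=\{1\}$ and $\omega_1>0$.

Both $\omega_1$ and $\hat\omega_1$ are scale invariant, so we compute them from $V=Y$ and $U=n^2X_1=Y+n^2I$. Now $E\|\phi_U-\phi_Y\|^2=2/n$, and covariances are continuous under mean square convergence. Thus $\omega_1$ converges to the squared MDC of $Y$ given $Y$, which is positive by Corollary 1. Consequently A2 holds with $2c=\inf_n\omega_1>0$, for any $0\le\kappa<1/2$.

Consider the event that exactly one observation, say the $k$th, has $I_k=1$, and that $\hat y\ge1/24$. These two requirements are independent and $\mathrm{var}(Y)=1/12$, so the event has probability $(1+o(1))n^{-2}$. On it,
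$$\frac1n\sum_l\|\phi_{U_l}\|\le\frac{\sqrt2}{n}\big(n-1+\sqrt{n^2+1}\big)<3.$$
For $n\ge8$ it follows that
$$\hat x=\Big\|\frac1n\sum_l(Y_l-\bar Y)\phi_{U_l}\Big\|\le3,\qquad\hat z\ge\frac{|B_{kk}|}n=\frac{\|\psi_k\|^2}n\ge\frac{(\sqrt2\,n-3)^2}n\ge n.$$
Hence $\hat\omega_1\le216/n<cn^{-\kappa}$ for large $n$. With probability at least $(1+o(1))n^{-2}$, the active predictor is therefore lost and $|\hat\omega_1-\omega_1|\ge cn^{-\kappa}$. The bound (4), even multiplied by $p=n^2$, decreases faster than every power of $n$. □

## REFERENCES

Balasubramanian, K., Sriperumbudur, B., and Lebanon, G. (2013), "Ultrahigh Dimensional Feature Screening via RKHS Embeddings," *Proceedings of Machine Learning Research*, 31, 126–134.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Fang, L., Yuan, Q., Yin, X., and Ye, C. (2026), "Variable Screening via Conditional Martingale Difference Divergence," *Statistica Sinica*, 36, 279–303.

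Lai, T., Zhang, Z., and Wang, Y. (2021), "A Kernel-Based Measure for Conditional Mean Dependence," *Computational Statistics & Data Analysis*, 160, 107246.

Lee, C. E., and Zhang, X. (2026), "Testing Conditional Mean Independence," arXiv:2611.16227.

Li, R., Zhong, W., and Zhu, L. (2012), "Feature Screening via Distance Correlation Learning," *Journal of the American Statistical Association*, 107, 1129–1139.

Liu, T., Lee, K.-Y., and Zhao, H. (2016), "Ultrahigh Dimensional Feature Selection via Kernel Canonical Correlation Analysis," arXiv:1604.07354.

Lyons, R. (2013), "Distance Covariance in Metric Spaces," *The Annals of Probability*, 41, 3284–3305.

Maurer, A., and Pontil, M. (2021), "Some Hoeffding- and Bernstein-Type Concentration Inequalities," arXiv:2102.06304.

Pinelis, I. (1994), "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *The Annals of Probability*, 22, 1679–1706.

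Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013), "Equivalence of Distance-Based and RKHS-Based Statistics in Hypothesis Testing," *The Annals of Statistics*, 41, 2263–2291.

Shao, X., and Zhang, J. (2014), "Martingale Difference Correlation and Its Use in High-Dimensional Variable Screening," *Journal of the American Statistical Association*, 109, 1302–1318.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007), "Measuring and Testing Dependence by Correlation of Distances," *The Annals of Statistics*, 35, 2769–2794.

Yurinskii, V. V. (1976), "Exponential Inequalities for Sums of Random Vectors," *Journal of Multivariate Analysis*, 6, 473–499.
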